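# Reasoning Locally about Upper Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a set function is, on the algebra generated by any partition into at most $h$ events, the maximum of $r$ probability measures. We ask whether it must be such a maximum globally. For $r=2$ it must, once $h\ge4$. For $r\ge3$, no $h$ is enough. However, for each fixed finite $r\ge3$, a large enough $h$ forces the function to be uniformly within $\epsilon$ of such a maximum, whatever the number of states. The least such $h$ lies between $c_r(1/\epsilon)^{r/2-5}$ and $C_r(1/\epsilon)^{\max\{2,\,r/2-1\}}$. With no bound on the number of measures, no $h$ is enough for any $\epsilon<1$. In the language of Halpern and Pucella, the logic of $r$ measures is axiomatizable by finitely many schemes, over propositional and linear reasoning, exactly when $r\le2$.

## 1. Introduction

A panel of experts can summarize its opinions by announcing, for each event, the highest probability that any member gives it. Suppose that a ball is drawn from an urn with four colors. A panel announces $1/2$ for every event consisting of one or two colors, and $1$ for every event consisting of three. A listener who cannot tell red from green will find nothing wrong. She sees three outcomes, the first being red-or-green, and two experts with probabilities $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$ explain everything she can check. The same goes for any other pair of colors. Yet no panel of any size could have made the announcement. The values on pairs force every expert to use the uniform distribution, so single colors should have received $1/4$.

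This suggests a question. If an announcement can be explained by $r$ experts on every coarse description of the world, can it be explained by $r$ experts? If not, how wrong can it be?

The question arises from the logic of upper probabilities of Halpern and Pucella (2002) (HP from now on). For a single measure, the additivity axiom of Fagin, Halpern, and Megiddo (1990) mentions just two events. HP replace it by an infinite family of axioms, based on the set covers of Anger and Lembcke (1985). They show that finitely many covers suffice on each finite state space, with a bound that depends on the number of states. An axiom about $q$ events can inspect only partitions into $2^q$ cells. Our question thus asks what axioms of bounded size can accomplish when we bound the number of *measures* and leave the states unrestricted.

The answer has three parts.

- For two measures, partitions into four cells detect every error.
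- For a fixed finite number $r\ge3$ of measures, no number of cells detects every error, but a bounded number detects every error larger than $\epsilon$. As $\epsilon\to0$, the number needed is $(1/\epsilon)^{r/2+O(1)}$, where the $O(1)$ is bounded independently of $r$. This is our main result.
- With no bound on the number of measures, errors arbitrarily close to $1$ can escape any given number of cells.

It has long been known that particular simple properties fail to characterize upper probabilities; see Walley (1991) and HP's Proposition 2.2. Pelessoni and Vicig (2016) discuss Walley's $n$-coherence, which limits the number of bets that can be combined. On a linear space of gambles, 3-coherence already implies coherence, but on events it does not. The closest logical result we know is that of Ibeling, Icard, Mierzewski, and Mossé (2023), who prove that comparative probability is not finitely axiomatizable. Like them, we pass from local structure to axioms in the manner of Vaught (1954). Filmus, Kawase, Kobayashi, and Yamaguchi (2018) find a different gap between maxima of two and of three additive functions, in the number of queries needed to maximize them. Our main theorem resembles the theorem of Kalton and Roberts (1983) on nearly additive functions in being independent of the number of states. The difficulty here is of another kind: the local representations are exact, but those for different partitions need not agree.

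Section 2 states the results about set functions. Section 3 describes the logic, and Section 4 derives the consequences for axiomatization. The longer proofs are in Appendix A. Appendix B proves a geometric lemma by standard methods.

## 2. Characterizing Upper Probabilities Locally

Let $\Sigma$ be an algebra of subsets of a nonempty set $\Omega$. As in HP, measures are finitely additive. A function $\upsilon:\Sigma\to\mathbb R$ is an *$r$-envelope* if there are probability measures $\mu_1,\dots,\mu_r$ on $\Sigma$, not necessarily distinct, with
$$\upsilon(A)=\max_i\mu_i(A)\qquad\text{for all }A\in\Sigma .$$
We say that these measures *represent* $\upsilon$. An *$\infty$-envelope* is an upper probability, that is, the supremum of a nonempty set of probability measures. On a finite algebra, compactness shows that every upper probability is an $r$-envelope for some finite $r$.

Call $\upsilon$ *$(r,h)$-local* if its restriction to every finite subalgebra with at most $h$ atoms is an $r$-envelope. Two functions are *within $\epsilon$* if they differ by at most $\epsilon$ on every event. Let $H_r(\epsilon)$ be the least $h\ge1$ such that every $(r,h)$-local function, on every algebra, is within $\epsilon$ of an $r$-envelope. If there is no such $h$, put $H_r(\epsilon)=\infty$.

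Additivity involves three cells, so $H_1(0)\le3$. The example in the introduction shows that $H_2(0)>3$. One more cell is enough.

**Theorem 2.1:** *Every $(2,4)$-local function is a 2-envelope. Thus $H_2(0)=4$.*

With a third measure, exact locality fails. It fails even if the function is already known to be an upper probability.

**Theorem 2.2:** *For every $h$, there are $(3,h)$-local functions $\upsilon_0$ and $\upsilon_1$ on a finite algebra such that $\upsilon_0$ is not an upper probability, and $\upsilon_1$ is an upper probability but not an $h$-envelope. In particular, $H_r(0)=\infty$ for $3\le r\le\infty$.*

In these examples, the third measure matters only on events where the first two tie. Such a measure can hide only a small error. The next theorem shows that this limitation is unavoidable.

**Theorem 2.3:** *For every finite $r\ge3$, there is a constant $C_r$ such that, for $0<\epsilon\le1$,*
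$$H_r(\epsilon)\le C_r\,(1/\epsilon)^{\max\{2,\ r/2-1\}} .$$

The key step is to show that every event is close to one near which $\upsilon$ is exactly affine, apart from a small exceptional set and the states of large weight. The slope there is a measure defined from $\upsilon$ alone, and every sufficiently fine local representation must contain an approximate copy of it. This ties the local representations together. (Reading priors off regions of linearity is familiar in decision theory; see Siniscalchi, 2006. Here we have neither mixtures of events nor a global representation to start from.)

The coefficient $1/2$ in the exponent is best possible.

**Theorem 2.4:** *For every finite $r\ge3$, there is a constant $c_r>0$ such that, for $0<\epsilon\le1$,*
$$H_r(\epsilon)\ge c_r\,(1/\epsilon)^{\max\{1/6,\ r/2-5\}} .$$

Finally, some bound on the number of measures is needed for any approximation at all.

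**Proposition 2.5:** *$H_\infty(\epsilon)=\infty$ for $0\le\epsilon<1$.*

## 3. The Logic

We use HP's language $\mathcal L^{QU}$. Its formulas are Boolean combinations of inequalities
$$\theta_1l(\varphi_1)+\dots+\theta_kl(\varphi_k)\ge\alpha,$$
where the coefficients are real and the $\varphi_i$ are propositional formulas. A *structure* consists of an algebra $\Sigma$, an arbitrary function $\upsilon:\Sigma\to\mathbb R$, and an event for each primitive proposition. Each propositional formula $\varphi$ then denotes an event $[\![\varphi]\!]$, and $l(\varphi)$ denotes $\upsilon([\![\varphi]\!])$.

A formula is *$r$-valid* if it holds whenever $\upsilon$ is an $r$-envelope. HP's system $\mathbf{AX}^{up}$ proves exactly the $\infty$-valid formulas. A formula is *$(r,\epsilon)$-valid* if it holds whenever $\upsilon$ is within $\epsilon$ of an $r$-envelope. For example, if $\sum_i\theta_il(\varphi_i)\ge\alpha$ is $r$-valid, then $\sum_i\theta_il(\varphi_i)\ge\alpha-\epsilon\sum_i|\theta_i|$ is $(r,\epsilon)$-valid.

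Let $\mathbf B$ be the following part of $\mathbf{AX}^{up}$, which is sound in all structures.

- **Taut.** Instances of propositional tautologies.
- **MP.** Modus ponens.
- **Ineq.** Instances of valid Boolean combinations of linear inequalities.
- **L5.** $l(\varphi)=l(\psi)$, for propositionally equivalent $\varphi$ and $\psi$.

A *scheme of width $q$* is a formula with at most $q$ primitive propositions. Adding it to a system means adding every instance obtained by substituting propositional formulas for them. We add no further rules of inference.

There is a natural scheme of each width. For a set $I$ of truth assignments to $p_1,\dots,p_q$, let $\delta_I$ be a formula true exactly on $I$. The $r$-envelopes on a fixed finite algebra form a finite union of polytopes: fix which measure attains the maximum at each event, and project. Hence there is a formula $\mathbf E_{r,q}$ saying that $I\mapsto l(\delta_I)$ is an $r$-envelope.

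For $r=q=2$ it is easy to write down. Number the four assignments, let $K=\{1,2,3,4\}$, and for $I,J\subseteq K$ put
$$t_J(I)=\sum_{i\in I\cap J}l(\delta_{\{i\}})+\sum_{i\in I\setminus J}\bigl(1-l(\neg\delta_{\{i\}})\bigr).$$
With the obvious abbreviations, $\mathbf E_{2,2}$ is
$$\bigvee_J\Bigl(t_J(K)=t_{\overline J}(K)=1\ \wedge\ \bigwedge_I\bigl(\min\{t_J(I),t_{\overline J}(I)\}\ge0\ \wedge\ l(\delta_I)=\max\{t_J(I),t_{\overline J}(I)\}\bigr)\Bigr).$$
Here $J$ guesses the cells on which the first measure is the larger.

## 4. Soundness and Completeness

We first identify what schemes of a given width can prove.

**Proposition 4.1:** *Let $1\le r\le\infty$. Every instance of an $r$-valid scheme of width $q$ holds in all structures with an $(r,2^q)$-local function. Every formula that holds in all such structures is provable in $\mathbf B+\mathbf E_{r,q}$.*

**Proof:** An instance is evaluated in the subalgebra generated by $q$ events. This has at most $2^q$ atoms, so the function is an $r$-envelope there, and the instance holds.

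Now suppose that $f$ holds in all such structures. Let $\Omega$ be the set of truth assignments to the primitive propositions of $f$, and choose a formula $\rho_A$ defining each $A\subseteq\Omega$. Let $g$ be the conjunction of the finitely many instances of $\mathbf E_{r,q}$ obtained by substituting formulas $\rho_A$. Using **L5** and **Ineq**, rewrite $f$ and $g$ in terms of the quantities $l(\rho_A)$. Every subalgebra with at most $2^q$ atoms is generated by $q$ sets, so $g$ says that $A\mapsto l(\rho_A)$ is $(r,2^q)$-local. The rewritten implication $g\Rightarrow f$ is therefore an instance of **Ineq**. ∎

**Theorem 4.2:** *Let $1\le r\le\infty$ and $\epsilon\ge0$. Some set of $r$-valid schemes of width $q$, added to $\mathbf B$, proves all $(r,\epsilon)$-valid formulas if and only if $2^q\ge H_r(\epsilon)$. In that case, the single scheme $\mathbf E_{r,q}$ suffices.*

**Proof:** If $2^q\ge H_r(\epsilon)$, then each $(r,\epsilon)$-valid formula holds for all $(r,2^q)$-local functions, and Proposition 4.1 applies.

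Otherwise, some $(r,2^q)$-local $\upsilon$ is not within $\epsilon$ of an $r$-envelope. We can take $\upsilon$ to be defined on all subsets of a finite set $\Omega$ (see the start of Appendix A). Choose satisfiable, mutually exclusive, exhaustive formulas $\varphi_\omega$ for $\omega\in\Omega$, and let
$$D_\upsilon=\bigwedge_{A\subseteq\Omega}\Bigl(l\bigl(\textstyle\bigvee_{\omega\in A}\varphi_\omega\bigr)=\upsilon(A)\Bigr).$$
The formula $\neg D_\upsilon$ is $(r,\epsilon)$-valid. Indeed, given a counterexample, restricting the approximating measures to the partition $\{[\![\varphi_\omega]\!]\}$ would give an $r$-envelope within $\epsilon$ of $\upsilon$. But $\neg D_\upsilon$ fails in a structure with function $\upsilon$, so it is unprovable by Proposition 4.1. ∎

For fixed finite $r\ge3$, the width needed is thus $(r/2+O(1))\log_2(1/\epsilon)$ as $\epsilon\to0$. The case $\epsilon=0$ gives the following.

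**Theorem 4.3:** *Let $1\le r\le\infty$. The $r$-valid formulas can be axiomatized by adding schemes of bounded width to $\mathbf B$ if and only if $r\le2$, and then $\mathbf E_{r,2}$ suffices. For $3\le r<\infty$, they cannot be axiomatized even by adding schemes of bounded width to $\mathbf{AX}^{up}$.*

**Proof:** The first claim follows from $H_1(0)\le3$ and Theorems 2.1, 2.2, and 4.2. For the second, suppose that the added schemes are $r$-valid and have width $q$. Take $\upsilon_1$ from Theorem 2.2 with $h\ge\max\{r,2^q\}$. Structures with this function satisfy $\mathbf{AX}^{up}$, since $\upsilon_1$ is an upper probability. They satisfy the added schemes by Proposition 4.1. So the $r$-valid formula $\neg D_{\upsilon_1}$ is unprovable. ∎

## 5. Conclusion

How much can be learned about an upper probability from coarse partitions depends on the number of measures behind it. Two measures can be recognized exactly. Any fixed larger number can be recognized only approximately, with a number of cells polynomial in $1/\epsilon$ and independent of the state space. An unrestricted set of measures cannot be recognized even approximately.

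We have not determined the exact exponent of $H_r(\epsilon)$. For $r\ge11$, our bounds on it differ by $4$, and for $r=3$ they are $1/6$ and $2$. Also, the examples in Theorem 2.2 depend on states of positive weight. It would be interesting to know whether exact locality holds for every finite $r$ when the space can be divided into events of arbitrarily small upper probability.

## Appendix A. Proofs

A function is within $\epsilon$ of an $r$-envelope if this is true of its restriction to each finite subalgebra $\mathcal A$. For finite $r$, consider the $r$-tuples of functions $\Sigma\to[0,1]$ that restrict on $\mathcal A$ to probability measures whose maximum is within $\epsilon$ of $\upsilon$. These sets of tuples are closed and have the finite intersection property, so Tychonoff's theorem gives a common member. For $r=\infty$, apply the same argument for each $A\in\Sigma$ to the conditions $\mu\le\upsilon+\epsilon$ and $\mu(A)\ge\upsilon(A)-\epsilon$.

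We therefore assume that $\Omega$ is finite and $\Sigma=2^\Omega$. We write $\omega$ for $\{\omega\}$, and $[n]$ for $\{1,\dots,n\}$. In this appendix, constants in $O(\cdot)$ depend only on $r$.

### A.1 Proof of Theorem 2.1

The argument resembles Menger's (1928) four-point criterion for embedding a metric space in the line. Put
$$m(A)=\upsilon(A)+1-\upsilon(\overline A),\qquad d(A)=\upsilon(A)-1+\upsilon(\overline A).$$
On a subalgebra where $\mu_1,\mu_2$ represent $\upsilon$, we have $m=\mu_1+\mu_2$ and $d=|\mu_1-\mu_2|$. Thus $m$ is additive, $m(\Omega)=2$, $d(\Omega)=0$, and $0\le d\le m$. It suffices to find an additive $\nu$ with $d=|\nu|$, since then $(m\pm\nu)/2$ represent $\upsilon$.

If $d$ vanishes on singletons, it vanishes on pairs, and we put $\nu=0$. Otherwise, fix a state $o$ with $d(o)>0$, and put
$$\nu(o)=d(o),\qquad \nu(\omega)=\frac{d(\{o,\omega\})^2-d(o)^2-d(\omega)^2}{2d(o)}\quad(\omega\ne o).$$
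The algebra generated by three singletons $o,\omega,\omega'$ has at most four atoms. Represent $\upsilon$ on it with $\mu_1(o)>\mu_2(o)$. Then $\nu=\mu_1-\mu_2$ at all three states. So in either case, $d=|\nu|$ on sets of size at most two.

Split a larger set into three nonempty parts $A,B,C$. Locality on four cells gives
$$d(A\cup B\cup C)^2=d(A\cup B)^2+d(A\cup C)^2+d(B\cup C)^2-d(A)^2-d(B)^2-d(C)^2,$$
since the square of any additive function satisfies this identity. So does $\nu^2$, and $d=|\nu|$ follows by induction on size. ∎

### A.2 Proof of Theorem 2.3

Let $\upsilon$ be $(r,h)$-local, and put $\lambda(A)=\sum_{\omega\in A}\upsilon(\omega)$. We call $\lambda(A)$ the *weight* of $A$. The first lemma bounds the total weight. It uses a local version of the decomposition into "cliques" of Filmus et al. (2018).

**Lemma A.1:** *If $h\ge r+2$, then $\upsilon$ is monotone, $|\upsilon(A)-\upsilon(B)|\le\lambda(A\triangle B)$, and $\lambda(\Omega)\le r$.*

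**Proof:** Monotonicity and subadditivity on disjoint sets involve three cells, and they imply the first two claims.

Choose a partition $C_1,\dots,C_r$, with empty cells allowed, that maximizes $V=\sum_i\upsilon(C_i)$. Then $V\le r$. No partition into at most $h$ cells has a larger sum. To see this, represent $\upsilon$ on it, assign each cell to a measure attaining its value, and merge the cells assigned to the same measure. This does not decrease the sum.

If $A,B,C$ partition some $C_i$, it follows that
$$\upsilon(A)+\upsilon(B)+\upsilon(C)\le\upsilon(C_i)\le\upsilon(A\cup B)+\upsilon(C).$$
Hence $\upsilon$ is additive on the subsets of each $C_i$, and $\lambda(\Omega)=V$. ∎

A set function is *affine* if it is a constant plus an additive function. The next lemma is the main step.

**Lemma A.2:** *For each $r$ there is a $k$ with the following property. Let $\lambda$ be a measure on a finite set $L$. Suppose that $F:2^L\to\mathbb R$ agrees, on every family of at most $k$ sets, with a maximum of $r$ affine functions. Then for every $\rho>0$, there are $X\subseteq E\subseteq L$ with $\lambda(E)\le k\rho$ such that*
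$$F(X\cup Y)-F(X)=\sum_{\omega\in Y}\bigl(F(X\cup\omega)-F(X)\bigr)$$
*whenever $Y\subseteq L\setminus E$ and $\lambda(Y)\le\rho$.*

**Proof:** For pairwise disjoint $X,B,B'$, put
$$\Delta(X;B,B')=F(X\cup B\cup B')-F(X\cup B)-F(X\cup B')+F(X).$$
Call a pair $X\subseteq E$ *flat* if $\Delta(X;B,B')=0$ for all disjoint $B,B'\subseteq L\setminus E$ of weight at most $\rho$ each. A flat pair satisfies the required identity, by induction on $|Y|$.

Let $T_s=2s(s+1)+1$, $k_1=4$, $k_{s+1}=10T_s^3k_s^2$, and $k=k_r$. Suppose that no flat pair has $\lambda(E)\le k\rho$. We prove the following for $s=1,\dots,r$.

> $(*)$ If $X\subseteq E$ and $\lambda(E)\le(k-k_s)\rho$, then there are a set $W\subseteq L\setminus E$ with $\lambda(W)\le k_s\rho$ and a family of at most $k_s$ sets between $X$ and $X\cup W$ on which $F$ is not a maximum of $s$ affine functions.

For $s=r$ and $X=E=\emptyset$, this contradicts the hypothesis. For $s=1$, take the four sets that witness that $(X,E)$ is not flat.

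Assume $(*)$ for $s$, and let $\lambda(E)\le(k-k_{s+1})\rho$. Write $T=T_s$ and $\beta=k_s\rho$. For $t=1,\dots,T$ in turn, choose pairwise disjoint $Z_t,B_t,B_t'\subseteq L\setminus E$ maximizing
$$D_t=|\Delta(X\cup Z_t;B_t,B'_t)|$$
subject to
$$\lambda(Z_t)\le3\beta,\qquad \lambda(B_t),\lambda(B'_t)\le\beta,\qquad B_t\cap(B_1\cup\dots\cup B_{t-1})=\emptyset .$$
Then $D_1\ge\dots\ge D_T$. Put $D=D_T$ and $E^*=E\cup B_1\cup\dots\cup B_T$. Since $(X,E^*)$ is not flat, $D>0$.

For each $I\subseteq[T]$ of size $0$ or $3$, let $X_I=X\cup\bigcup_{t\in I}B_t$. Apply $(*)$ to $(X_I,E^*)$, obtaining $W_I$ and a family $\mathcal F_I$. Apply it again to $(X_I,E^*\cup W_I)$, obtaining $W'_I$ and $\mathcal F'_I$. Both applications are allowed because $k_{s+1}\ge(T+2)k_s$. Let $\mathcal F$ consist of

- the four sets occurring in each $D_t$;
- the sets $X_I$, and the members of each $\mathcal F_I$ and $\mathcal F_I'$;
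- for each $I$, all unions of a member of $\mathcal F_I$ with a member of $\mathcal F_I'$.

Let $W$ be the union of all the sets $Z_t,B_t,B_t',W_I,W_I'$. Then $|\mathcal F|\le k_{s+1}$ and $\lambda(W)\le k_{s+1}\rho$.

Suppose that $F=\max\{f_1,\dots,f_{s+1}\}$ on $\mathcal F$, with each $f_j$ affine. No $s$ of these functions suffice on $\mathcal F_I$, or on $\mathcal F'_I$. So each $f_j$ equals $F$ at some $X_I\cup Y\in\mathcal F_I$ and at some $X_I\cup Y'\in\mathcal F'_I$, where $Y\subseteq W_I$ and $Y'\subseteq W_I'$. Since $F\ge f_j$ at the union of these two sets,
$$0\le F(X_I)-f_j(X_I)\le\Delta(X_I;Y,Y')\le D .$$
The last inequality holds because $(X_I\setminus X,Y,Y')$ was a candidate at step $T$. Thus
$$|f_i(X_I)-f_j(X_I)|\le D\qquad\text{for all }i,j,I.\tag{1}$$

Let $f_j^\circ=f_j-f_j(\emptyset)$. If $A$ and $A\cup B_t$ are in $\mathcal F$ and $A\cap B_t=\emptyset$, then $F(A\cup B_t)-F(A)$ lies between the least and the greatest of the numbers $f_j^\circ(B_t)$. Two such increments differ by $D_t$. So for each $t$ there are $i\ne j$ with $f_i^\circ(B_t)-f_j^\circ(B_t)\ge D$. By the choice of $T$, one ordered pair $(i,j)$ serves for a set $I$ of three values of $t$. Then $f_i-f_j$ increases by at least $3D$ from $X_\emptyset$ to $X_I$, contradicting (1). ∎

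Fix $\eta\in(0,1]$, and let $L=\{\omega:\lambda(\omega)\le\eta\}$. Call a subalgebra *fine* if each state outside $L$ is an atom and all other atoms have weight at most $\eta$.

A subalgebra with $n$ atoms is contained in a fine one with at most $n+2r/\eta$ atoms. To see this, split each atom into singletons, and then merge pieces of weight at most $\eta/2$ in pairs until at most one such piece remains in each original atom. By Lemma A.1, there are at most $2r/\eta$ other pieces.

**Lemma A.3:** *There is a constant $C$, depending only on $r$, with the following property. If $h\ge C/\eta$, then there are measures $g_1,\dots,g_r\le\lambda$ on $L$ and numbers $c_j(S)$ such that, for all $S\subseteq\overline L$ and $X\subseteq L$,*
$$\upsilon(S\cup X)=\max_j\bigl(c_j(S)+g_j(X)\bigr)+O(\eta).$$

**Proof:** Every algebra used below is generated by $O(1)$ sets, or is a fine refinement of such an algebra with $O(1/\eta)$ atoms. So for large $C$, $\upsilon$ has a representation on each.

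*Step 1: slopes.* Given $R\subseteq\Omega$, apply Lemma A.2 to $F(Y)=\upsilon(R\triangle Y)$, with $\rho=(r+1)\eta$. Its hypothesis holds because a measure $\mu$ on a subalgebra extends to $2^\Omega$, and then $Y\mapsto\mu(R\triangle Y)$ is affine. We obtain $X\subseteq E\subseteq L$ with $\lambda(E)\le k(r+1)\eta$. Put $R'=R\triangle X$.

Define a measure $g_R$ by $g_R(\omega)=|\upsilon(R'\triangle\omega)-\upsilon(R')|$ for $\omega\in L\setminus E$, and $g_R(\omega)=0$ elsewhere. By Lemma A.1, $g_R\le\lambda$. By monotonicity,
$$\upsilon(R'\triangle Y)=\upsilon(R')+g_R(R'\triangle Y)-g_R(R')\qquad(Y\subseteq L\setminus E,\ \lambda(Y)\le(r+1)\eta).\tag{2}$$

*Step 2: every fine representation contains the slope.* Let $\gamma=(2k(r+1)+r)\eta$. Suppose that $\mu_1,\dots,\mu_r$ represent $\upsilon$ on a fine algebra containing $R$, $R'$, and $E$. We claim that, for some $i$,
$$\mu_i(R)\ge\upsilon(R)-\gamma\qquad\text{and}\qquad\sum_{\text{atoms }P\subseteq L}|\mu_i(P)-g_R(P)|\le\gamma.\tag{3}$$

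For a set $J$ of atoms contained in $L\setminus E$, let $R_J=R'\triangle\bigcup J$ and
$$e_i(J)=\upsilon(R')+g_R(R_J)-g_R(R')-\mu_i(R_J).$$
This is affine in $J$, with coefficients $\pm(g_R(P)-\mu_i(P))$. By (2), $\min_ie_i(J)=0$ when $|J|\le r+1$.

Call $i$ *relevant* if $e_i(J_i)=0$ for some $J_i$ with $|J_i|\le r$. Adding an atom to $J_i$ or removing one cannot decrease $e_i$, so
$$e_i(J)=\sum_{P\in J\triangle J_i}|\mu_i(P)-g_R(P)| .$$
Suppose that every relevant $\mu_i$ differs from $g_R$ on at least $r$ atoms in $L\setminus E$. Choose distinct such atoms $P_i$, one for each relevant $i$, and put $J=\{P_i:P_i\notin J_i\}$. Then $|J|\le r$, and $P_i\in J\triangle J_i$ for each relevant $i$. So $e_i(J)>0$ for all $i$, relevant or not, which is impossible.

Hence some relevant $\mu_i$ differs from $g_R$ on fewer than $r$ of these atoms. Both measures are bounded by $\lambda$. So the sum in (3) is at most $r\eta+\lambda(E)$, and $\upsilon(R')-\mu_i(R')=e_i(\emptyset)\le r\eta$. Passing from $R'$ to $R$ costs at most $2\lambda(E)$. This proves (3).

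*Step 3: there are essentially at most $r$ slopes.* Given $r+1$ sets $R$, take a fine algebra containing each of them, the associated sets $R'$ and $E$, and the set $\{\omega:g_R(\omega)>g_{\tilde R}(\omega)\}$ for each pair $R,\tilde R$ among them. Some two of the sets, say $R$ and $\tilde R$, satisfy (3) with the same $i$. Since $g_R-g_{\tilde R}$ does not change sign within an atom, $\sum_\omega|g_R(\omega)-g_{\tilde R}(\omega)|\le2\gamma$.

So a maximal family of slopes at pairwise $\ell_1$-distance greater than $2\gamma$ has at most $r$ members. List them as $g_1,\dots,g_r$, with repetitions if necessary. Every $g_R$ is at $\ell_1$-distance at most $2\gamma$ from some $g_j$.

*Step 4: the formula.* Suppose that $A\setminus L=R\setminus L$. Applying (3) in an algebra that also contains $A$ gives
$$\upsilon(A)\ge\mu_i(A)\ge\upsilon(R)+g_R(A)-g_R(R)-2\gamma .\tag{4}$$
Put $c_j(S)=\min_{Y\subseteq L}\bigl(\upsilon(S\cup Y)-g_j(Y)\bigr)$. Then $c_j(S)+g_j(X)\le\upsilon(S\cup X)$ for every $j$ and every $X\subseteq L$. Conversely, let $R=S\cup X$, and choose $g_j$ at distance at most $2\gamma$ from $g_R$. By (4), $c_j(S)+g_j(X)\ge\upsilon(R)-4\gamma$. ∎

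The numbers $c_j(S)$ need not be additive in $S$. We repair this using a single local representation, on a partition supplied by the next lemma. Its proof is in Appendix B.

**Lemma A.4:** *Let $d\ge2$ and $N\ge4$. Let $L$ be finite, and let $v:2^L\to\mathbb R^{d+1}$ be additive, with $\sum_\omega\|v(\omega)\|_2\le1$. There is a partition of $L$ into at most $N$ cells $P$ such that every $v(X)$ is at distance $O_d(N^{-2/d})$ from a vector $\sum_Px_Pv(P)$ with all $x_P\in[0,1]$.*

We now prove Theorem 2.3. Let $\epsilon$ be small, and apply Lemma A.3 with $\eta=\epsilon^2$. Put $d=\max\{2,r-2\}$ and
$$v=(g_1-g_r,\dots,g_{r-1}-g_r).$$
Apply Lemma A.4 to $v$, scaled by a constant and padded with a zero if $r=3$, with $N=\lceil\epsilon^{-d/2}\rceil$. Extend the resulting partition to a fine algebra. This has $O(\epsilon^{-2}+\epsilon^{-d/2})$ atoms. If $h$ is a sufficiently large constant multiple of this quantity, there are $\mu_1,\dots,\mu_r$ representing $\upsilon$ on it.

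Let $\mathcal Q$ be the set of its atoms inside $L$. For a measure $m$ and $x\in\mathbb R^{\mathcal Q}$, write $m(x)=\sum_Px_Pm(P)$. For $S\subseteq\overline L$, put
$$\Phi_S(x)=\max_i\bigl(\mu_i(S)+\mu_i(x)\bigr),\qquad\Psi_S(x)=\max_j\bigl(c_j(S)+g_j(x)\bigr).$$
We claim that
$$\Phi_S(x)=\Psi_S(x)+O(\epsilon^2)\qquad\text{for all }x\in[0,1]^{\mathcal Q}.\tag{5}$$
For $0/1$ vectors, this is Lemma A.3. In general, consider the polytope of points in the cube at which all $\mu_i$ and $g_j$ take the same values as at $x$. A vertex of it has at most $2r$ fractional coordinates. Rounding these changes each $\mu_i$ and $g_j$ by at most $2r\eta$, which proves (5).

Call $i$ *used* if it attains the maximum in $\Phi_S(x)$ for some $S$ and some $x\in[\epsilon,1-\epsilon]^{\mathcal Q}$. For such $i,S,x$ and every $y\in[-1,1]^{\mathcal Q}$, (5) gives
$$\epsilon\,\mu_i(y)\le\Phi_S(x+\epsilon y)-\Phi_S(x)\le\epsilon\max_jg_j(y)+O(\epsilon^2).$$
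By the minimax theorem, some convex combination $\bar g_i$ of $g_1,\dots,g_r$ satisfies
$$\sum_{P\in\mathcal Q}|\mu_i(P)-\bar g_i(P)|=O(\epsilon).\tag{6}$$
For each used $i$, define a measure on all of $2^\Omega$ by $\tilde\mu_i(S\cup X)=\mu_i(S)+\bar g_i(X)$. By (6), its total mass is $1+O(\epsilon)$.

Fix $S\subseteq\overline L$ and $X\subseteq L$. Lemma A.4 gives $x\in[0,1]^{\mathcal Q}$ with $v(x)=v(X)+O(\epsilon)$. Moving each coordinate by at most $\epsilon$, we may take $x\in[\epsilon,1-\epsilon]^{\mathcal Q}$. With $\alpha=g_r(X)-g_r(x)$, we have
$$g_j(X)=g_j(x)+\alpha+O(\epsilon)\qquad\text{for all }j,$$
and the same holds for convex combinations of the $g_j$. By (6), (5), and Lemma A.3, in that order,
$$\max_{i\text{ used}}\tilde\mu_i(S\cup X)=\Phi_S(x)+\alpha+O(\epsilon)=\Psi_S(x)+\alpha+O(\epsilon)=\upsilon(S\cup X)+O(\epsilon).$$
Normalizing the $\tilde\mu_i$ gives an $r$-envelope within $O(\epsilon)$ of $\upsilon$. Rescaling $\epsilon$, and using the monotonicity of $H_r$ for larger $\epsilon$, completes the proof. ∎

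### A.3 Proofs of Theorems 2.2 and 2.4

Both theorems come from one construction. As in HP's Proposition 2.2, we raise an upper probability slightly on selected events. Here the events are tied together by a long linear identity, which a small algebra cannot see in full. Throughout this subsection, $\|\cdot\|$ is the maximum norm.

Fix $s\ge2$, and let $\Gamma$ be the set of integer points on the boundary of the square $[0,s]^2$. Let $e_1,e_2$ be the unit vectors. Let $G$ consist of the states
$$a,\quad b,\quad x_p,\ y_p\ \ (p\in\Gamma),\quad c_\delta\ \ (\delta\in\{0,e_1,e_2\}).$$
The construction also takes as data a finite set $V$ disjoint from $G$, an additive function $v:2^V\to\mathbb R^{k-3}$, and sets $U_1,\dots,U_s\subseteq V$. We allow $V=\emptyset$ and $k=3$. Put $U(p)=U_i$ if $p=(i-1,0)$ with $i\in[s]$, and $U(p)=\emptyset$ for all other $p\in\Gamma$.

On $\Omega=G\cup V$, define an additive function $w$ with values in $\mathbb R^k$ by the following table, choosing $w(b)$ so that $w(\Omega)=0$.

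| state | $w_1$ | $(w_2,w_3)$ | $(w_4,\dots,w_k)$ |
|---|---|---|---|
| $a$ | $-17s$ | $0$ | $0$ |
| $x_p$ | $4s$ | $p$ | $0$ |
| $y_p$ | $6s$ | $-p$ | $-v(U(p))$ |
| $c_\delta$ | $7s$ | $-\delta$ | $0$ |
| $\omega\in V$ | $0$ | $0$ | $v(\omega)$ |

A *link* is a set $K(q,\delta)=\{a,x_{q+\delta},y_q,c_\delta\}$ with $q,q+\delta\in\Gamma$. Its *completion* $\hat K(q,\delta)=K(q,\delta)\cup U(q)$ has $w=0$. The links $K_i=K((i-1,0),e_1)$, for $i\in[s]$, are *marked*. A set $A$ has *type $i$* if $A\cap G=K_i$, and *type $-i$* if $\overline A$ has type $i$.

Suppose that $f_1,\dots,f_{r-1}$ are linear combinations of $w_1,\dots,w_k$ such that
$$\psi(A):=\max_jf_j(A)\ge\|w(A)\|\qquad\text{for all }A.\tag{7}$$
Let $u$ be the measure with $u(\omega)=\max_j|f_j(\omega)|$, and let $W=u(\Omega)$. For $\sigma\in\mathbb R^s$, define $\upsilon_\sigma$ by
$$W\upsilon_\sigma(A)=u(A)+\begin{cases}\max\{\psi(A),\pm\sigma_i\}&\text{if $A$ has type $\pm i$,}\\ \psi(A)&\text{otherwise.}\end{cases}$$
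An index $i$ is *$\theta$-visible* in a subalgebra if the subalgebra contains a set $A$ of type $i$ with $\|w(A)\|<\theta$.

**Lemma A.5:**

*(a) If $\sum_i\sigma_i=0$ and $\|\sigma\|\le1/3$, then $\upsilon_\sigma$ is an $r$-envelope.*

*(b) Let $0<\alpha\le1$, $0<\theta\le1/3$, and $\|\sigma\|\le\alpha\theta$. If at least $\alpha s$ indices are not $\theta$-visible in $\mathcal A$, then $\upsilon_\sigma$ is an $r$-envelope on $\mathcal A$.*

*(c) Let $\sigma=(\tau,\dots,\tau,-\kappa\tau)$, where $\tau>0$ and $\kappa\in\{0,1\}$. If $\upsilon_\sigma$ is within $\epsilon$ of an $r'$-envelope, with $r'$ finite, then*
$$\Bigl(\frac{s-1}{r'}-\kappa\Bigr)\tau\le8sW\epsilon .$$

**Proof:** (a) Put $\xi(i,0)=\sigma_1+\dots+\sigma_i$ on the bottom side of $\Gamma$, and $\xi=0$ elsewhere. Since $\xi$ vanishes at both ends of the bottom side, $|\xi(i,0)|\le\min\{i,s-i\}/3$. It follows that $|\xi|\le s/6$, and that $|\xi(p)-\xi(q)|\le\|p-q\|/3$ for all $p,q\in\Gamma$.

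Let $\nu$ be additive, with $\nu(x_p)=\xi(p)$, $\nu(y_p)=-\xi(p)$, and $\nu=0$ at other states. Then $\nu(\Omega)=0$, $\nu(K_i)=\sigma_i$, and $\nu$ vanishes on unmarked links. By (7), $u(x_p),u(y_p)\ge4s$. So $(u+\nu)/W$ and the $(u+f_j)/W$ are $r$ probability measures. Their maximum is $\upsilon_\sigma$, provided that $|\nu(A)|\le\|w(A)\|$ whenever $A$ has no type.

To check this, we may complement $A$ if necessary and assume that $b\notin A$. Let $n$ be the number of states $x_p$ and $y_p$ in $A$.

If $w_1(A)\ne0$, then $|w_1(A)|\ge s$. So $4ns\le w_1(A)+17s\le18|w_1(A)|$, and $|\nu(A)|\le ns/6\le|w_1(A)|$.

Suppose that $w_1(A)=0$. The only way to write $17$ as a sum of 4s, 6s, and 7s is $4+6+7$. So $A\cap G$ is empty or has the form $\{a,x_p,y_q,c_\delta\}$. If it is empty or an unmarked link, then $\nu(A)=0$. Otherwise $p-q-\delta$ is a nonzero integer vector, and
$$|\nu(A)|\le\|p-q\|/3\le\|p-q-\delta\|\le\|w(A)\| .$$

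(b) If $i$ is not $\theta$-visible, then $\psi\ge\theta$ on all sets of type $\pm i$ in $\mathcal A$, since $w(\overline A)=-w(A)$. So $\sigma_i$ can be changed within $[-\theta,\theta]$ without changing $\upsilon_\sigma$ on $\mathcal A$. Give all such coordinates a common value that makes $\sum_i\sigma_i=0$. Its absolute value is at most $s\|\sigma\|/(\alpha s)\le\theta$. Now apply (a).

(c) For a step from $q$ to $q+\delta$ along $\Gamma$, the indicator functions satisfy
$$1_{\hat K(q,\delta)}-1_{\hat K(q,0)}=1_{x_{q+\delta}}-1_{x_q}+1_{c_\delta}-1_{c_0}.$$
Summing along either of the two paths from $(0,0)$ to $(s,s)$ gives the same result. Therefore $\sum_i1_{\hat K_i}$ is a signed sum of $7s$ indicators of completed unmarked links.

Let $\mu$ be one of the $r'$ measures, and put $\nu=W\mu-u$. We have $\nu(\overline A)=-\nu(A)$, and $\psi$ vanishes on completed links and their complements. So $\mu\le\upsilon_\sigma+\epsilon$ gives $|\nu|\le W\epsilon$ on completed unmarked links. Hence
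$$\sum_i\nu(\hat K_i)\le7sW\epsilon .$$
It also gives $\nu(\hat K_i)\ge\min\{0,\sigma_i\}-W\epsilon$ for each $i$. We can choose $\mu$ to be the largest of the $r'$ measures on at least $(s-1)/r'$ of the sets $\hat K_1,\dots,\hat K_{s-1}$. On these sets, $\nu\ge\tau-W\epsilon$. Adding the lower bounds proves (c). ∎

**Proof of Theorem 2.2:** Take $V=\emptyset$ and $k=3$. Let $M=3\max_A\|w(A)\|$, which is $O(s^2)$, and put
$$f_1=-f_2=w_1+Mw_2+M^2w_3 .$$
Since $w$ is integer-valued, considering its last nonzero coordinate shows that (7) holds, with $r=3$. We have $W=O(s^6)$.

A set of type $i$ contains $y_{(i-1,0)}$ and no other $y_p$. So an algebra with at most $s/2$ atoms has at most $s/2$ visible indices. Let $\upsilon_\kappa$ be the function in Lemma A.5(c), with $\tau=1/6$. By part (b), with $\alpha=1/2$ and $\theta=1/3$, both $\upsilon_0$ and $\upsilon_1$ are $(3,\lfloor s/2\rfloor)$-local.

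Apply part (c) with $\epsilon=0$. It shows that $\upsilon_0$ is not an $r'$-envelope for any finite $r'$, and so is not an upper probability. It also shows that $\upsilon_1$ is not an $r'$-envelope for $r'<s-1$.

For $i<s$, let $\sigma^i$ have entry $\tau$ in place $i$, entry $-\tau$ in place $s$, and zeros elsewhere. Since $\psi\ge0$, we have $\upsilon_1=\max_{i<s}\upsilon_{\sigma^i}$. So $\upsilon_1$ is an upper probability by part (a). Taking $s=2h+2$ proves the theorem. ∎

**Proof of Theorem 2.4:** The function $\upsilon_0$ above is $(r,\lfloor s/2\rfloor)$-local for every $r\ge3$. By Lemma A.5(c), its distance from the $r$-envelopes is at least $\tau/(16rW)\ge cs^{-6}$, where $c>0$ depends only on $r$. This gives the exponent $1/6$.

For the exponent $r/2-5$, we may assume that $t=r-10\ge1$. We choose $V$ so that an algebra that sees most indices must cut a $t$-dimensional grid into many pieces.

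Let $n\ge2$ and $s=tn$, and identify $[s]$ with the pairs $(j,m)\in[t]\times[n]$. Let $V$ be the disjoint union of the grid $[n]^t$ and sets $R_0,\dots,R_t$ of $n$ states each. For $U\subseteq V$, write $X=U\cap[n]^t$ and $z_j=|U\cap R_j|$. The vector $v(U)$ has the following $t+5$ coordinates:
$$n^{2-t}|X|-nz_0;\qquad n^{1-t}\sum_{\ell\in X}(2\ell_j-n-1)+nz_j\quad(j\in[t]);$$
$$z_0;\qquad\sum_{j=1}^tz_j;\qquad\sum_{j=1}^tjz_j;\qquad\sum_{j=1}^tj^2z_j .$$
Let $U_{j,m}$ have grid part $X_{j,m}=\{\ell:\ell_j\le m\}$, with $z_0=m$, $z_j=\lfloor m(n-m)/n\rfloor$, and all other counts zero.

The first coordinate of $v(U_{j,m})$ is zero. The coordinate for direction $j$ is $-m(n-m)+nz_j\in(-n,0]$, and those for the other directions are zero. So $\|v(U_{j,m})\|=O(n)$. Also $\sum_{\omega\in V}\|v(\omega)\|=O(n^2)$. It follows that $\sum_{\omega\in\Omega}\|w(\omega)\|=O(n^2)$.

Here $k=t+8=r-2$. Put $f_j=kw_j$ for $j\le k$, and $f_{k+1}=-k(w_1+\dots+w_k)$. These $k+1$ functions sum to zero. So their maximum is at least $1/k$ times the absolute value of any one of them, and (7) holds. We have $W=O(n^2)$.

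Let $\alpha=1/(2t)$, $\theta=1/(t2^{t+2})$, $\tau=\alpha\theta$, and $\sigma=(\tau,\dots,\tau,0)$. By Lemma A.5(c), the distance of $\upsilon_\sigma$ from the $r$-envelopes is at least $cn^{-2}$, for some $c>0$ depending only on $r$. It remains to show that $\upsilon_\sigma$ is an $r$-envelope on every algebra with at most $n^t/2^{t+1}$ atoms. This will give the exponent $t/2=r/2-5$.

Suppose that $A$ has type $(j,m)$ and $\|w(A)\|<\theta$. Put $U=A\cap V$, so that $\|v(U)-v(U_{j,m})\|<\theta$. The last four coordinates are integers, so they agree exactly. In particular, $\sum_{i=1}^t(i-j)^2z_i=0$ for $U$, and it follows that $U$ and $U_{j,m}$ have the same counts $z_0,\dots,z_t$.

Let $X$ be the grid part of $U$, and let $\chi=1_X-1_{X_{j,m}}$. The first coordinate and the coordinate for direction $j$ now give
$$\Bigl|\sum_\ell\chi(\ell)\Bigr|<\theta n^{t-2},\qquad\Bigl|\sum_\ell(2\ell_j-n-1)\chi(\ell)\Bigr|<\theta n^{t-1}.$$
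The number $2\ell_j-2m-1$ is at most $-1$ on $X_{j,m}$ and at least $1$ off it. Hence
$$|X\triangle X_{j,m}|\le\sum_\ell(2\ell_j-2m-1)\chi(\ell)\le2\theta n^{t-1}.\tag{8}$$

Suppose that fewer than $\alpha s=n/2$ indices fail to be $\theta$-visible in $\mathcal A$. Then each set $M_j=\{m:(j,m)\text{ is $\theta$-visible}\}$ has more than $n/2$ members. Any two points of $M_1\times\dots\times M_t$ are separated by some $X_{j,m}$ with $(j,m)$ visible.

Choose a witness in $\mathcal A$ for each visible index, and discard the grid points at which it differs from $X_{j,m}$. By (8), at most $2\theta tn^t=n^t/2^{t+1}$ points are discarded. More than $n^t/2^{t+1}$ points of the product remain, and they lie in distinct atoms of $\mathcal A$. So Lemma A.5(b) applies to every algebra with at most $n^t/2^{t+1}$ atoms. ∎

### A.4 Proof of Proposition 2.5

We use a covering number, a device familiar from the study of pathological submeasures (Herer & Christensen, 1975; Topsøe, 1976).

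Fix $h\ge2$ and $0<\delta<1$, and put $\alpha=h^{-3}$. Then
$$\min\{hx,\ 1-(1-x)/h\}\le x^\alpha\qquad(0\le x\le1).\tag{9}$$
For $x\le h^{-2}$, this follows from $hx\le\sqrt x$. For $x\ge h^{-2}$, it follows from $x^\alpha\ge1+\alpha\ln x\ge1-\alpha(1-x)/x$.

Choose $m$ with $\delta(m/h)^\alpha\ge1$, and choose $n\ge m/\delta$. Let $\Omega$ consist of the $m$-element subsets of $[n]$, and let $A_i=\{\omega:i\notin\omega\}$. Let $c(A)$ be the least number of sets $A_i$ needed to cover $A$. Then $c$ is monotone and subadditive, and $c(\Omega)=m+1$. Define
$$\upsilon(A)=\min\{1,\ \delta\,c(A)^\alpha\}.$$
We have $\upsilon(A_i)=\delta$. By averaging, every probability measure gives some $A_i$ probability at least $1-m/n\ge1-\delta$. So $\upsilon$ is at distance at least $1-2\delta$ from every upper probability.

To see that $\upsilon$ is $(\infty,h)$-local, let $\mathcal A$ have at most $h$ atoms, and let $A\in\mathcal A$ be nonempty. We construct a probability measure $\mu\le\upsilon$ on $\mathcal A$ with $\mu(A)=\upsilon(A)$.

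Distribute mass $\upsilon(A)$ over the atoms $P\subseteq A$ in proportion to $c(P)$. The sum of these numbers $c(P)$ lies between $c(A)$ and $hc(A)$. For $B\in\mathcal A$ with $B\subseteq A$, put $x=c(B)/c(A)$. The share of $B$ is at most $hx$, and the share of $A\setminus B$ is at least $(1-x)/h$. By (9), $\mu(B)\le\upsilon(A)x^\alpha\le\upsilon(B)$.

Some atom $P^*$ has $c(P^*)\ge m/h$, and so $\upsilon(P^*)=1$. If $\upsilon(A)<1$, then $P^*$ lies outside $A$, and we put the remaining mass there. Sets containing $P^*$ have $\upsilon=1$. Every other $B\in\mathcal A$ has $\mu(B)=\mu(B\cap A)\le\upsilon(B)$. Since $h$ and $\delta$ were arbitrary, the proposition follows. ∎

## Appendix B. Proof of the Partition Lemma

We prove Lemma A.4 by the reweighting method of Chazelle and Welzl (1989). The device of controlling distances and crossings together comes from work on approximation by zonotopes (Matoušek, 1996; Siegel, 2023). Norms are Euclidean, and constants depend only on $d$.

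We use the packing lemma (Haussler, 1995; see Matoušek, 1999, Chapter 5), applied to open hemispheres, whose shatter function is $O(m^d)$.

**Packing Lemma:** *Given $n\ge2$ unit vectors in $\mathbb R^{d+1}$ and a random unit vector $\theta$ with any distribution, there are two of the vectors such that the probability that exactly one has positive inner product with $\theta$ is $O(n^{-1/d})$.*

For a partition of $L$ and a unit vector $\theta$, define the *loss*
$$\ell(\theta)=\sum_{\omega\in L}(\theta\cdot v(\omega))^+-\sum_{\text{cells }P}(\theta\cdot v(P))^+ .$$
The first sum is the support function of the convex hull of the vectors $v(X)$. The second is that of $\{\sum_Px_Pv(P):0\le x_P\le1\}$. By the separation theorem, it suffices to make every loss $O(N^{-2/d})$. The loss is 2-Lipschitz and $d\ge2$, so it suffices to do this on a $(1/N)$-net $\Theta$ of the unit sphere. We can take $|\Theta|\le(3N)^{d+1}$.

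Start with singletons, and merge two cells at a time until at most $N$ remain. We track the potential $\sum_{\theta\in\Theta}e^{\beta\ell(\theta)}$, where $\beta>0$ is fixed below.

Suppose that there are $n>N$ cells. A cell with $v(P)=0$ can be merged at no loss, so assume that there is none, and put $u_P=v(P)/\|v(P)\|$. At least $n/2$ cells have $\|v(P)\|\le2/n$. Merging two of these, $P$ and $Q$, increases $\ell(\theta)$ only if $\theta\cdot u_P$ and $\theta\cdot u_Q$ have strictly opposite signs. The increase is then
$$\min\{|\theta\cdot v(P)|,\ |\theta\cdot v(Q)|\}\le(2/n)\|u_P-u_Q\| .$$

Apply the packing lemma to these cells, with an equal mixture of the uniform distribution on the sphere and the distribution on $\Theta$ proportional to $e^{\beta\ell(\theta)}$. Under the uniform distribution, the probability of separating two vectors is their angle divided by $\pi$. So there is a constant $C$, independent of $\beta$, and a merge such that

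- every loss increases by at most $Cn^{-1-1/d}$, and
- the directions whose loss increases carry at most a fraction $Cn^{-1/d}$ of the potential.

Take $\beta=N^{1+1/d}/C$. Since $e^x\le1+2x$ on $[0,1]$, this merge multiplies the potential by at most $1+2\beta C^2n^{-1-2/d}$. The potential starts at $|\Theta|$. At the end, therefore, every $\theta\in\Theta$ satisfies
$$\ell(\theta)\le\frac{\ln|\Theta|}{\beta}+2C^2\sum_{n>N}n^{-1-2/d}=O(N^{-1-1/d}\log N)+O(N^{-2/d}).$$
Since $d\ge2$, this is $O(N^{-2/d})$. ∎
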